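# OUTCOME SPACE ALGORITHM WITH AN INSTANCE-OPTIMAL NUMBER OF SUBPROBLEMS FOR GENERALIZED CONCAVE MULTIPLICATIVE PROGRAMS AND EXACT BICRITERIA UTILITY MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize a continuous increasing function $\varphi$ of two concave criteria over a compact convex set. Let $N(\varepsilon)$ be the least number of cuts that certify $\varepsilon$-optimality for a given instance. Every deterministic method based on quasiconcave subproblems in the outcome space needs at least $N(\varepsilon)$ of them. We give a branch and bound algorithm with five such subproblems per iteration. For $\varepsilon=0$ it stops within $2N(0)+2$ iterations. For $\varepsilon>0$ all its subproblems can be taken convex, and it stops within $7\kappa(N(\varepsilon)+2)$ iterations if the slopes of $\varphi$ along some nonnegative direction vary by a factor of at most $\kappa$. Generalized concave multiplicative programs have $\kappa=1$. The dependence on $\kappa$ is optimal, methods using only projections and weighted sums lose a factor $\log(1/\varepsilon)$, and the bound for $\varepsilon>0$ has no analogue for three criteria. Subproblems are solved exactly, and planar computations with $\varphi$ are not counted.

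*Key words and phrases.* Global optimization, multiplicative programming, efficient set, branch and bound, instance optimality.

## 1. Introduction

We study the problem
$$\max\ \Phi(x)=\varphi(f(x))\quad\text{s.t.}\quad x\in X. \tag{GP}$$
Here $X\subset\mathbb R^n$ is nonempty, compact and convex, and $f=(f_1,f_2)$ has continuous concave components on $X$. The function $\varphi:\mathbb R^2\to\mathbb R$ is continuous, and $\varphi(y)>\varphi(y')$ whenever $y\ge y'$, $y\ne y'$. The optimal value is denoted by $\varphi^*$.

An important case is the generalized concave multiplicative program
$$\max\ g_0(x)+\prod_{i=1}^q g_i(x)\quad\text{s.t.}\quad x\in X, \tag{GCMP}$$
where all $g_i$ are concave on $\mathbb R^n$ and $g_1,\dots,g_q$ are positive on $X$. Following [14], take $f_1=g_0$, $f_2=(g_1\cdots g_q)^{1/q}$ and $\varphi(y)=y_1+y_2|y_2|^{q-1}$.

Thang and Kim [14] solve (GP) by their Algorithm OS, which encloses the efficient curve in triangles and splits them by projections. Their main result [14, Proposition 3] says that the algorithm is finite for every tolerance $\varepsilon>0$, and that an infinite run has an optimal cluster point. It does not bound the number of iterations or say when an exact solution is reached.

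Worst-case bounds come from approximating the whole efficient curve. Sandwich algorithms use $O(\varepsilon^{-1/2})$ subproblems [13]; see [1, 3] for more criteria. The closest bounds relative to a single instance concern two neighbouring problems. Daskalakis, Diakonikolas and Yannakakis [4] show that the chord algorithm approximates a convex curve within a factor $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ of the least possible number of weighted sums. They also show that no weighted sum method attains a constant factor. Har-Peled, Jones and Rahul [7] verify that $m$ points lie outside a planar convex body, using at most $O(\log m)$ times the least possible number of separation queries.

We obtain a factor independent of the accuracy by using a stronger bounding subproblem. In Theorem 1 the number of iterations is compared with the size $N(\varepsilon)$ of a smallest optimality certificate. For $\varepsilon=0$ it is at most $2N(0)+2$, with no further assumption on $\varphi$. Thus the algorithm is infinite only on instances where every outcome space method, in the sense of Section 2, is infinite. For $\varepsilon>0$ it is $O(\kappa(N(\varepsilon)+1))$ under the slope condition (S) of Section 4. This condition holds for (GCMP) with $\kappa=1$.

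Bounding by envelopes is classical [6]. Splitting along the normal of a chord, and charging the splits to the pieces of a polygon, goes back to [2, 5], where the chord joins two efficient points. Our chord joins two *infeasible* points of a level set of $\varphi$. Its normal then separates two normals of every certificate that excludes these points, although no certificate is known to the algorithm.

Section 2 introduces certificates, and Section 3 develops the bounding and branching operations. The algorithm and the main theorem are in Section 4, followed by applications in Section 5. Section 6 gives an example, lower bounds and a comparison with Algorithm OS.

## 2. Certificates in the outcome space

Let $Y=f(X)$ and $Z=Y-\mathbb R^2_+$. The set $Z$ is closed and convex, and $\varphi^*=\max_Z\varphi$ is attained at an efficient point. A point $z\in Z$ is *$\varepsilon$-optimal* if $\varphi(z)\ge\varphi^*-\varepsilon$. This is at least as demanding as the relative tolerance of [14]. We write $\mathbf 1=(1,1)$.

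For $\lambda\in[0,1]$ put $\nu(\lambda)=(\lambda,1-\lambda)$. Let $z^\lambda\in Y$ be an optimal outcome of the weighted sum problem
$$h(\lambda)=\max\{\langle\nu(\lambda),f(x)\rangle : x\in X\}. \tag{W$_\lambda$}$$
Define
$$e_y(\lambda)=\langle\nu(\lambda),y\rangle-h(\lambda).$$
This function is concave in $\lambda$, and affine and nondecreasing in $y$. We say that the *cut* $\lambda$ *removes* $y$ if $e_y(\lambda)>0$. A point lies in $Z$ exactly when no cut removes it.

The cuts $0$ and $1$ leave the points $y\le z^I$, where $z^I=(h(1),h(0))$ is the ideal point. Let $B$ be the smallest axis-parallel box containing $Y$. Then
$$y\le z^I,\ y\notin Z\quad\Longrightarrow\quad y\in B, \tag{1}$$
because such a point has $y_1>z^0_1$ and $y_2>z^1_2$.

For a finite set $\Lambda\subset(0,1)$, let
$$\Gamma(\Lambda)=\sup\{\varphi(y): e_y(\lambda)\le0\ \text{ for all }\lambda\in\Lambda\cup\{0,1\}\}.$$
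The *certificate size* of the instance is
$$N(\varepsilon)=\min\{|\Lambda|:\Gamma(\Lambda)\le\varphi^*+\varepsilon\}.$$
It is finite for $\varepsilon>0$ by compactness, and it may be infinite for $\varepsilon=0$.

An *outcome space method* is a deterministic procedure that knows $\varphi$ and $\varepsilon$ and learns about $Z$ only through *subproblems* $\max\{\psi(z):z\in Z\}$. Here $\psi:\mathbb R^2\to\mathbb R\cup\{-\infty\}$ is any quasiconcave function whose maximum on $Z$ is attained. An *answer* consists of a maximizer $z$ and a multiplier $\nu\in\mathbb R^2_+\setminus\{0\}$ with
$$\max_{Z}\langle\nu,\cdot\rangle\le\inf\{\langle\nu,y\rangle:\psi(y)>\psi(z)\}.$$
Such a multiplier exists by the separation theorem. Whenever the method stops, it must return an $\varepsilon$-optimal point, for every instance and every choice of answers. Weighted sums, projections and all other convex programs over $Z$ are covered.

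For a point $y$, put $Z[y]=\operatorname{conv}(Z\cup\{y\})-\mathbb R^2_+$. This set arises from the instance with feasible set $\operatorname{conv}(Y\cup\{y\})$ and $f$ the identity.

**Lemma 1.** *If $(z,\nu)$ is an answer for $Z$ and $\langle\nu,y\rangle<\max_Z\langle\nu,\cdot\rangle$, then it is also an answer for $Z[y]$.*

*Proof.* The function $\langle\nu,\cdot\rangle$ has the same maximum on both sets, and all its maximizers in $Z[y]$ belong to $Z$. A point of $Z[y]$ with $\psi>\psi(z)$ would be such a maximizer. This contradicts the optimality of $z$ on $Z$. □

**Proposition 1.** *An outcome space method cannot stop after fewer than $N(\varepsilon)$ subproblems.*

*Proof.* Suppose it does, and let $\Lambda$ consist of the cuts in $(0,1)$ given by its multipliers. Then $\Gamma(\Lambda)>\varphi^*+\varepsilon$. After a small shift along $-\mathbf 1$, we obtain a point $y$ with $\varphi(y)>\varphi^*+\varepsilon$ that satisfies all cuts in $\Lambda\cup\{0,1\}$ strictly. By Lemma 1 the same run can occur for $Z[y]$. Its output lies in $Z$, so it is not $\varepsilon$-optimal for $Z[y]$. □

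## 3. Basic operations

A *cell* is an interval $[a,b]\subset[0,1]$, $a<b$, for which $z^a$ and $z^b$ have been computed. Its triangle, possibly degenerate, is
$$S[a,b]=\operatorname{conv}\{z^a,z^b,c\},\qquad\text{where } e_c(a)=e_c(b)=0.$$
These are the triangles used in [13, 14].

**Lemma 2.**

(i) *If $y\in S[a,b]-\mathbb R^2_+$, then $e_y\le0$ outside $(a,b)$.*

(ii) *If $e_y(a)\le0$, $e_y(b)\le0$ and $e_y(\lambda)\ge0$ for some $\lambda\in(a,b)$, then $y\in S[a,b]$. In particular, $S[a,\lambda]\cup S[\lambda,b]\subset S[a,b]$.*

(iii) *The triangles of a partition of $[0,1]$ into cells contain all efficient points of $Z$.*

*Proof.* (i) It suffices to check the three vertices. Two lie in $Z$, and the concave function $e_c$ vanishes at $a$ and $b$.

(ii) Use the affine coordinates $(p,p')=(-e_y(a),-e_y(b))$. The vertices become $(0,0)$, $(p_0,0)$ and $(0,p_0')$ with $p_0,p_0'\ge0$. Write $\lambda=(1-s)a+sb$. Comparing $\langle\nu(\lambda),\cdot\rangle$ at $y$, $z^a$ and $z^b$ gives
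$$(1-s)p+sp'\le\min\{(1-s)p_0,\ sp_0'\}.$$
If the minimum is zero, then $y=c$. Otherwise $p/p_0+p'/p_0'\le1$. The last assertion follows by applying this and (i) to the new vertices.

(iii) An efficient point $z$ has $e_z(\lambda)=0$ for some $\lambda$. If $\lambda$ is interior to a cell, use (ii). Otherwise write $z=z^\lambda+s(1-\lambda,-\lambda)$. If $s>0$, efficiency gives $\lambda<1$, so there is a cell $[\lambda,b]$. Since $e_z(b)\le0$, the point $z$ lies on the side $[z^\lambda,c]$ of its triangle. The case $s<0$ is symmetric, and $s=0$ is trivial. □

### 3.1. Upper bound for a cell

Let $S=S[a,b]$ and $\eta\ge0$. A *level chord* of the cell, with error $\eta$, is a triple $(\alpha,u,u')$ such that

- (B1) $\varphi\le\alpha$ on $S\cap Z$;
- (B2) $u,u'\in S-\mathbb R^2_+$ and $\varphi(u),\varphi(u')\ge\alpha-\eta$;
- (B3) the segment $[u,u']$ meets $Z$.

**Proposition 2.** *A level chord with $\eta=0$ is obtained from one quasiconcave subproblem. For any $\eta>0$, a level chord is obtained from one convex program.*

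*Proof.* Put $K(\gamma)=\operatorname{conv}\{y\in S:\varphi(y)\ge\gamma\}$.

*Case 1: $\eta=0$.* For $z\in S$ let $\psi(z)=\max\{\gamma:z\in K(\gamma)\}$. By Carathéodory's theorem and compactness, the maximum exists and $\{\psi\ge\gamma\}=K(\gamma)$. Hence $\psi$ is quasiconcave and upper semicontinuous, and $\psi\ge\varphi$ on $S$. Solve
$$\max\ \psi(z)\quad\text{s.t.}\quad z\in S,\ z\le f(x),\ x\in X.$$
Let $z$ be a solution and put $\alpha=\psi(z)$. Then (B1) holds.

If $\varphi(z)=\alpha$, take $u=u'=z$. Otherwise $z$ lies in a possibly degenerate triangle whose vertices belong to $S$ and have $\varphi\ge\alpha$. Move $z$ along $-\mathbf 1$ until it lies on a side $[u,u']$ of that triangle. It remains in $Z$, so (B2) and (B3) hold.

*Case 2: $\eta>0$.* We represent finitely many slightly enlarged level sets by one convex function, an idea familiar from utility theory [8]. Choose $\rho>0$ such that $\varphi(y-\rho\mathbf 1)\ge\varphi(y)-\eta/2$ on $S$. Put $\gamma_j=\max_S\varphi-j\eta/2$ for $j=0,\dots,J$, where $J\ge1$ and $\gamma_J\le\min_S\varphi$. The functions
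$$G_j(z)=\min_{y\in K(\gamma_j)}\ \max_{l=1,2}\,(y_l-z_l)-j\rho/J$$
are finite and convex. They satisfy $G_j\le0$ on $K(\gamma_j)$, and $G_i\le G_j-\rho/J$ for $i>j$. Starting from $c_0=0$, define
$$m_j=\frac{(c_j+1)J}{\rho},\qquad c_j=\max\Big\{0,\ \max_{i<j}\max_S\,(c_i+m_iG_i)\Big\},\qquad \chi=\max_j\,(c_j+m_jG_j).$$
For $z\in S$ we have
$$\chi(z)\le c_j\iff G_j(z)\le0. \tag{2}$$
The forward implication is immediate. Conversely, if $G_j(z)\le0$, then the terms with $i\le j$ are at most $c_j$, and those with $i>j$ are at most $-1$.

Let $z$ solve the convex program
$$\min\ \chi(z)\quad\text{s.t.}\quad z\in S,\ z\le f(x),\ x\in X.$$
Let $j$ be the least index with $G_j(z)\le0$; it exists because $K(\gamma_J)=S$. Put $\alpha=\gamma_j+\eta/2$. For $j=0$, (B1) is clear. For $j\ge1$, (2) gives $G_{j-1}>0$ throughout $S\cap Z$. Thus $S\cap Z$ misses $K(\gamma_{j-1})$, and (B1) holds again.

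Since $G_j(z)\le0$, some $y\in K(\gamma_j)$ satisfies $y-\rho\mathbf 1\le z$. The point $y-\rho\mathbf 1\in Z$ is a convex combination of three points of $S-\rho\mathbf 1$ with $\varphi\ge\gamma_j-\eta/2=\alpha-\eta$. Now obtain $u,u'$ as in Case 1. □

**Remark 1.** The functions $\psi$ and $\chi$ are built from $\varphi$ and $S$ alone. This planar work does not involve $X$, $f$ or $n$, and we do not count it. It can be substantial for general $\varphi$, and the coefficients $m_j$ can be large.

If $\varphi$ is convex on $S$, as in (GCMP), the relevant level sets are explicit. For $\max\{\varphi(z^a),\varphi(z^b)\}<\gamma\le\varphi(c)$, the set $K(\gamma)$ is the triangle spanned by $c$ and the points of $[z^a,c]$ and $[z^b,c]$ where $\varphi=\gamma$.

### 3.2. Branching

**Proposition 3.** *Let $(\alpha,u,u')$ be a level chord of $[a,b]$ with $u,u'\notin Z$. Then $\langle\nu(\lambda),u-u'\rangle=0$ has a unique solution $\bar\lambda$, and $a<\bar\lambda<b$. After interchanging $u$ and $u'$ if necessary,*
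$$\{e_u>0\}\subset(a,\bar\lambda),\qquad\{e_{u'}>0\}\subset(\bar\lambda,b), \tag{3}$$
$$\{e_u\ge0\}\subset[a,\bar\lambda],\qquad\{e_{u'}\ge0\}\subset[\bar\lambda,b]. \tag{4}$$

*Proof.* By (B3), there is $s\in(0,1)$ with $(1-s)e_u+se_{u'}\le0$ on $[0,1]$. So the affine function $\Delta(\lambda)=e_u(\lambda)-e_{u'}(\lambda)=\langle\nu(\lambda),u-u'\rangle$ satisfies
$$e_u\le s\Delta,\qquad e_{u'}\le-(1-s)\Delta.$$
Each of $e_u$ and $e_{u'}$ is positive somewhere, and by Lemma 2(i) only inside $(a,b)$. Hence $\Delta$ changes sign at a unique $\bar\lambda\in(a,b)$. Name the points so that $\Delta>0$ to the left of $\bar\lambda$. This gives (3).

The concave function $e_u$ is positive at a point of $(a,b)$ and nonpositive at $a$, so it is negative to the left of $a$. It is also negative wherever $\Delta<0$. The same reasoning applies to $e_{u'}$, and (4) follows. □

A *split* replaces $[a,b]$ by $[a,\bar\lambda]$ and $[\bar\lambda,b]$. The next proposition is the key to all the bounds.

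**Proposition 4.** *Consider any sequence of splits starting from $[0,1]$, and let $\Lambda\subset(0,1)$ have $m$ elements.*

(i) *There are at most $\max\{m-1,0\}$ splits in which each of $u,u'$ is removed by a member of $\Lambda$.*

(ii) *There are at most $2m+1$ splits in which each of $e_u,e_{u'}$ is nonnegative at a member of $\Lambda\cup\{0,1\}$.*

*Proof.* (i) Let $m\ge1$, and count the cells $[a,b]$ for which $[a,b)$ meets $\Lambda$. This number starts at $1$, never decreases and never exceeds $m$. By (3), each split in question increases it.

(ii) At most $m$ splits have $\bar\lambda\in\Lambda$. In any other split in question, $\bar\lambda$ lies in one of the $m+1$ open gaps between consecutive members of $\Lambda\cup\{0,1\}$. By (4) this gap is contained in $(a,b)$, so it contains no earlier splitting point. Each gap is therefore used at most once. □

### 3.3. Lower bound

Fix a direction $d\in\mathbb R^2_+\setminus\{0\}$. For $y\le z^I$, consider the convex program of Pascoletti–Serafini type [10]
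$$\tau(y)=\min\{t\ge0: y-td\in Z\}.$$
It is feasible, since $y-td\le z^0$ or $y-td\le z^1$ for large $t$. The point $\pi(y)=y-\tau(y)d$ belongs to $Z$ and gives a lower bound on $\varphi^*$. If $y\notin Z$, then $[y,\pi(y)]\subset B$ by (1).

The function $\tau$ is finite, convex and lower semicontinuous on the polytope $B$. Such a function is continuous there [12, Theorem 10.2].

## 4. The algorithm

Choose $\varepsilon\ge0$ and $0\le\eta\le\varepsilon/4$. If $\eta>0$, all subproblems below are convex programs.

**Algorithm LC**

**Initialization step.** Solve (W$_0$) and (W$_1$). Take the better of $z^0,z^1$ as the incumbent, with value $\beta$. Compute a level chord of the single cell $[0,1]$.

**Iteration $k=1,2,\dots$**

**Step 1. (Selecting)** Choose a cell whose level chord $(\alpha,u,u')$ has the largest $\alpha$. Put $\alpha_k=\alpha$.

**Step 2. (Updating)** Compute $\pi(u)$ and $\pi(u')$, and update the incumbent and $\beta$.

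**Step 3. (Stopping)** If $\alpha_k-\beta\le\varepsilon$, return the incumbent.

**Step 4. (Branching)** Find $\bar\lambda$ as in Proposition 3 and solve (W$_{\bar\lambda}$). Split the cell, and compute a level chord of each part.

By Lemma 2(iii) and (B1), we have $\alpha_k\ge\varphi^*$, so the output is $\varepsilon$-optimal. Whenever Step 4 is reached, both $y=u$ and $y=u'$ satisfy
$$y\le z^I,\qquad\varphi(y)\ge\varphi^*-\eta,\qquad\varphi(y)-\varphi(\pi(y))\ge\alpha_k-\eta-\beta>\varepsilon-\eta. \tag{5}$$
In particular $u,u'\notin Z$, and the split is well defined. A run that stops in iteration $k$ solves $5k$ subproblems.

One part of the theorem uses the following slope condition, with $0<\mu\le L$ and $\kappa=L/\mu$:
$$\mu t\le\varphi(y+td)-\varphi(y)\le Lt\qquad\text{whenever } t\ge0\ \text{ and }\ y,\,y+td\in B. \tag{S}$$
The algorithm needs neither $\mu$ nor $L$.

**Theorem 1.** *For every instance of* (GP), *Algorithm LC has the following properties.*

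(i) *If it reaches iteration $m$, then $\min_{k\le m}\alpha_k\le\Gamma(\Lambda)+\eta$ for every set $\Lambda\subset(0,1)$ of $m$ cuts.*

(ii) *If $\varepsilon=0$, it is finite if and only if $N(0)<\infty$. In that case it stops within $2N(0)+2$ iterations.*

(iii) *If $\varepsilon>0$, it is finite. If moreover* (S) *holds, the number of iterations is at most*
$$\big(2\lfloor5\kappa/3\rfloor+3\big)\big(N(\varepsilon)+2\big)\le7\kappa\,\big(N(\varepsilon)+2\big).$$

(iv) *In an infinite run the incumbents are bounded, and all their cluster points are optimal.*

For (iii), we enlarge a certificate so that it also removes the points in (5).

**Lemma 3.** *Assume* (S), *and let $\varepsilon,\delta>0$ and $T=(\varepsilon+\eta)/\mu$. At most $(2\lfloor T/\delta\rfloor+3)(N(\varepsilon)+2)$ cuts suffice to remove all points of*
$$V=\{y\le z^I:\ \varphi(y)\ge\varphi^*-\eta,\ \tau(y)>\delta\}.$$

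*Proof.* Let $\Lambda$ attain $N(\varepsilon)$. Keep each cut $\lambda\in\Lambda\cup\{0,1\}$, and put $s_\lambda=\langle\nu(\lambda),d\rangle$. If $s_\lambda>0$, consider the lines
$$\ell_{\lambda,j}=\{y:e_y(\lambda)=-j\delta s_\lambda\},\qquad j=1,\dots,\lfloor T/\delta\rfloor+1.$$
Each contains the interior point $z^\lambda-j\delta s_\lambda\mathbf 1$ of $Z$. Hence $\ell_{\lambda,j}\setminus Z$ consists of at most two open rays, and each ray is removed by any cut supporting $Z$ at its origin. Add these cuts. Their total number is within the stated bound.

Let $y\in V$; then $y\in B$ by (1). For $t>T$, either $y+td\not\le z^I$, or $y+td\in B$ and $\varphi(y+td)>\varphi^*+\varepsilon$. In both cases a member of $\Lambda\cup\{0,1\}$ removes $y+td$. One member $\lambda$ does so for values of $t$ arbitrarily close to $T$.

If this cut does not remove $y$, then $s_\lambda>0$ and $-Ts_\lambda\le e_y(\lambda)\le0$. Consequently $y-t'd$ lies on one of the lines $\ell_{\lambda,j}$ for some $t'\in(0,\delta]$. This point is outside $Z$ because $\tau(y)>\delta$. An added cut removes it, and therefore also removes the larger point $y$. □

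*Proof of Theorem 1.* (i) Suppose that $\alpha_k>\Gamma(\Lambda)+\eta$ for all $k\le m$. By (B2), in each of these iterations both chord ends are removed by members of $\Lambda$. A split is then possible in iteration $m$ as well, whether or not the algorithm performs it. These $m$ splits contradict Proposition 4(i).

(ii) Here $\eta=0$. If $N(0)=\infty$, apply Proposition 1. Otherwise let $\Lambda$ attain $N(0)$, and let $y$ be a chord end in a split. By (5), $\varphi(y+t\mathbf 1)>\varphi^*$ for every $t>0$. So a member of $\Lambda\cup\{0,1\}$ removes $y+t\mathbf 1$. Letting $t\downarrow0$ shows that $e_y\ge0$ at some member. By Proposition 4(ii), there are at most $2N(0)+1$ splits.

(iii) By (1) and (5), the chord ends of all splits lie in
$$\{y\in B:\varphi(y)-\varphi(\pi(y))\ge\varepsilon-\eta\}.$$
This set is compact and disjoint from $Z$, so finitely many cuts remove it. Proposition 4(i) gives finiteness.

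Under (S), (5) implies $\tau(y)>\delta:=(\varepsilon-\eta)/L$. Thus the chord ends lie in the set $V$ of Lemma 3, and
$$T/\delta=\kappa\,\frac{\varepsilon+\eta}{\varepsilon-\eta}\le\frac{5\kappa}3.$$
The cuts $0$ and $1$ remove no point of $V$, so Proposition 4(i) applies to the remaining cuts of that lemma. The number of splits is therefore less than the stated bound, and the number of iterations is one more than the number of splits.

(iv) An infinite run has $\varepsilon=\eta=0$, and its incumbents lie in the compact set $B\cap Z$. For any $\varepsilon'>0$, an initial part of it is a complete run with tolerance $\varepsilon'$, by (iii). Hence $\beta\to\varphi^*$, and continuity of $\varphi$ finishes the proof. □

## 5. Application to multiplicative problems and to the efficient set

**Corollary 1.** *For every instance of* (GCMP) *and every $\varepsilon>0$, Algorithm LC with $d=(1,0)$ and $\eta=\varepsilon/4$ finds an $\varepsilon$-optimal outcome by solving at most $25(N(\varepsilon)+2)$ convex programs. Every outcome space method needs at least $N(\varepsilon)$ subproblems on the same instance.*

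*Proof.* Since $\varphi(y+td)=\varphi(y)+t$, condition (S) holds with $\kappa=1$. Apply Theorem 1(iii) and Proposition 1. □

The factor $25$ is independent of $\varepsilon$, $n$, $q$ and the data.

Now let $X_E$ be the efficient set of the bicriteria problem of maximizing $f$ over $X$.

**Corollary 2.** *Whenever Algorithm LC stops, one more convex program gives a point of $X_E$ that is $\varepsilon$-optimal both for* (GP) *and for $\max\{\Phi(x):x\in X_E\}$.*

*Proof.* Let $z$ be the output, and let $x$ maximize $f_1+f_2$ over $\{x\in X:f(x)\ge z\}$. A point dominating $x$ would be feasible for this program and have a larger value. Thus $x\in X_E$, and $\Phi(x)\ge\varphi(z)\ge\varphi^*-\varepsilon$. □

## 6. Illustrative example and lower bounds

**Example 1.** Let $X$ be the unit disc, $f$ the identity, $\varphi(y)=\max\{y_1+2y_2,\,2y_1+y_2\}$ and $\varepsilon=0$. Then $\varphi^*=\sqrt5$.

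The first level chord has $\alpha_1=1+\sqrt2$ and ends $(\sqrt2-1,1)$ and $(1,\sqrt2-1)$, so $\bar\lambda=1/2$. On each new triangle $\varphi$ is linear. Algorithm LC therefore stops in iteration 2 with $(1,2)/\sqrt5$ or $(2,1)/\sqrt5$.

Algorithm OS always projects the apex of a triangle, and so bisects an arc. It never stops, because $\arctan2$ is not a rational multiple of $\pi$.

### 6.1. The slope condition

**Proposition 5.** *Let $\kappa\ge5$ and $\varepsilon=1/5$. There is a function $\varphi$ satisfying* (S) *with ratio $\kappa$ for which every outcome space method can be forced to solve $\lfloor\kappa/5\rfloor$ subproblems on an instance with $N(\varepsilon)=0$.*

*Proof.* Put $m=\lfloor\kappa/5\rfloor$ and $p_j=(1-4^{-j},-j)$ for $0\le j\le m$. Let
$$Z_0=\operatorname{conv}\{p_0,\dots,p_m\}-\mathbb R^2_+,\qquad u_j=\tfrac12(p_{j-1}+p_j)+(0,\tfrac14)\quad(1\le j\le m).$$
The chain $p_0,u_1,p_1,\dots,u_m,p_m$ is strictly concave, since the slopes on the two sides of $u_j$ are $-4^j/6$ and $-4^j/2$. For $i<j$, the segment $[u_i,u_j]$ thus passes strictly below $p_i$, through the interior of $Z_0$. Hence every cut of $Z_0$ is satisfied strictly by all but at most one of the $u_j$.

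Let $g$ be the piecewise linear function through the $p_j$, extended linearly at both ends. Define
$$\varphi(y)=H\big(y_2-g(y_1)-\tfrac14\big),\qquad H(s)=\min\{s,s/\kappa\}.$$
This function is increasing and satisfies (S) with $d=(0,1)$. We have $\varphi\le-1/4$ on $Z_0$ and $\varphi(u_j)=0$. At the ideal point of $Z_0[u_j]$, its value is $(m-\frac14)/\kappa\le\varepsilon$. Thus $N(\varepsilon)=0$ for $Z_0[u_j]$.

Run the method on $Z_0$ for up to $m-1$ subproblems. By Lemma 1, all answers remain valid for some $Z_0[u_j]$. No point is $\varepsilon$-optimal for both instances, so the method has not stopped. □

### 6.2. Projections and weighted sums

Apart from its initialization, Algorithm OS accesses $Z$ only by Euclidean projections. We show that this restriction costs a logarithmic factor. The proof is a resisting oracle argument in the manner of [9].

**Proposition 6.** *There is an absolute constant $r\in(0,1)$ with the following property. Let $J\ge1$ and $0\le\varepsilon\le r^{2J}/100$. There are a $2$-Lipschitz function $\varphi$ satisfying* (S) *with a unit vector $d$ and $\mu=L=1$, and a family of instances with $N(0)\le1$ and $\operatorname{diam}B=2$, on which every method using only projections and weighted sums can be forced to solve $J$ subproblems. This holds even if the ends of the efficient curve are given.*

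*Proof.* Use the coordinates $\xi=(y_1-y_2)/\sqrt2$ and $\zeta=(y_1+y_2)/\sqrt2$. Let $T$ be the triangle with vertices $P=(-1,0)$, $Q=(1,0)$ and $C=(0,1)$. For $i=1,2,3$ put
$$(\xi_i,\zeta_i,\theta_i)=\big(-\tfrac14,\tfrac{33}{64},-\tfrac18\big),\quad\big(0,\tfrac12,0\big),\quad\big(\tfrac14,\tfrac{33}{64},\tfrac14\big),$$
$$F_i(\xi,\zeta)=(\xi_i+r\xi,\ \zeta_i+r\theta_i\xi+r^2\zeta),\qquad F_0(\xi,\zeta)=(\xi,r\zeta).$$
For small $r\le1/4$, the following facts hold, as one checks in the limit $r\to0$.

(a) $F_i(T)\subset\operatorname{int}T$, and the chain $P,F_i(P),F_i(C),F_i(Q),Q$ is strictly concave.

(b) For $i'\ne i$, the set $F_{i'}(T)$ lies at least $1/100$ above every line that meets $F_i(T)$ and has slope in $[\theta_i-r,\theta_i+r]$.

For a word $w=i_1\cdots i_j$, let $T_w,P_w,Q_w,C_w$ be the images of $T,P,Q,C$ under $F_0F_{i_1}\cdots F_{i_j}$. This map has the form
$$(\xi,\zeta)\mapsto(\xi_w+r^j\xi,\ \zeta_w+r^j\theta_w\xi+r^{2j+1}\zeta),$$
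and it sends slopes in $[-1,1]$ into $[-r,r]$.

Let $Z_w^-$ be the convex hull of the points $P_v,Q_v$, over all prefixes $v$ of $w$, minus the original cone $\mathbb R^2_+$. Here the empty word and $w$ count as prefixes. Define $Z_w^+$ in the same way with $C_w$ added. By (a),
$$Z_w^+=Z_w^-\cup T_w,\qquad Z_w^-\subset Z_{wi}^-\subset Z_{wi}^+\subset Z_w^+.$$
The instances are the sets $Z_\sigma^+$ with $|\sigma|=J$. Their efficient curves have the same ends. Take $d=\mathbf 1/\sqrt2$ and
$$\varphi=\max_{|\sigma|=J}\big(\zeta-\zeta(C_\sigma)-\tfrac12|\xi-\xi(C_\sigma)|\big).$$

The line through $C_\sigma$ parallel to $[P_\sigma,Q_\sigma]$ supports $Z_\sigma^+$. By (b), every other $C_{\sigma'}$ lies at least $r^{2J-1}/100>\varepsilon$ above it. Hence $\varphi^*=0$ and $N(0)\le1$. Moreover, every $\varepsilon$-optimal point has $|\xi-\xi(C_\sigma)|\le4\varepsilon$. Two words differing only in the last letter therefore have no common $\varepsilon$-optimal point.

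We maintain a word $w$ whose length $j$ is the number of answers given, such that all answers are valid for every instance between $Z_w^-$ and $Z_w^+$. For the next subproblem, let $z_i$ be a solution over $Z_{wi}^+$, $i=1,2,3$. If some $z_i$ belongs to $Z_{wi}^-$, return it with its multiplier and replace $w$ by $wi$.

Suppose that no $z_i$ does. Then each $z_i$ lies in $T_{wi}$, off its base. Any supporting line at $z_i$ has a slope
$$s_i=\theta_w+r^{j+1}\hat\theta_i,\qquad|\hat\theta_i-\theta_i|\le r.$$
For a weighted sum the three slopes coincide, which is impossible. For the projection of a point $y$, optimality gives
$$\xi(z_i)-s_i\big(\zeta(y)-\zeta(z_i)\big)=\xi(y),$$
where we take $\hat\theta_i=\theta_i$ if $z_i=y$. We have $\xi(z_i)=\xi_w+r^j(\xi_i+O(r))$ and $|s_i(\zeta(z_i)-\zeta_w)|\le2r^{j+2}$. Thus
$$\xi_i=c+c'\hat\theta_i+O(r),$$
with $c,c'$ independent of $i$ and absolute implied constants. Subtracting the equations for $i=1,2$ gives $c'=2+O(r)$, while $i=2,3$ gives $c'=1+O(r)$. This is a contradiction for small $r$.

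After fewer than $J$ answers, two words differing only in the last letter remain possible. The method therefore cannot stop. □

For Algorithm OS the logarithm is the correct order. The proof resembles the analysis of Newton's method in [11].

**Proposition 7.** *Suppose that $\varphi$ is $L$-Lipschitz on $B$ and satisfies* (S) *with this $L$ and a unit vector $d$. Let $D=\operatorname{diam}B$. With absolute tolerance $\varepsilon>0$, Algorithm OS performs $O\big(\kappa(N(\varepsilon)+1)\log(2+LD/\varepsilon)\big)$ iterations.*

*Proof.* In iteration $k$, Algorithm OS takes a maximizer $v_k$ of $\varphi$ over the current triangles. It computes the projection $z_k$ of $v_k$ onto $Z$ and splits along the normal $v_k-z_k$. Rejected triangles have smaller bounds than retained ones. By Lemma 2, $v_k$ satisfies all earlier cuts, and $\varphi(v_k)\ge\varphi^*$ is nonincreasing in $k$.

If iteration $k+1$ takes place, then $\varphi(z_k)+\varepsilon<\varphi(v_{k+1})\le\varphi(v_k)$. Hence
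$$\tau(v_k)\ge\delta_k:=\|v_k-z_k\|>\delta:=\varepsilon/L.$$
By Lemma 3 with $\eta=0$, these points $v_k$ are removed by $O(\kappa(N(\varepsilon)+1))$ cuts. It remains to show that one cut removes only $O(\log(2+D/\delta))$ of them.

Choose orthonormal coordinates $(\xi,\zeta)$ in which the cut reads $\zeta\le0$. For each removed point, write $b_k=-\zeta(z_k)$ and $n_k=(v_k-z_k)/\delta_k=(\sin\theta_k,\cos\theta_k)$. Then $|\theta_k|<\pi/2$ and $0\le b_k<\delta_k\le D$. For $i<j$, the inequalities $\langle n_i,v_j-z_i\rangle\le0$ and $\langle n_j,z_i-z_j\rangle\le0$ give
$$\delta_j\cos(\theta_i-\theta_j)\le\langle n_i-n_j,z_i-z_j\rangle\le|\theta_i-\theta_j|\,\|z_i-z_j\|. \tag{6}$$
So the angles differ by at least $\min\{\pi/4,\ \delta/(\sqrt2D)\}$.

Sort the positive angles, and take neighbours $\theta'<\theta$ with associated $z',b'$ and $z,b$. The two supporting inequalities show that $z-z'$ is a nonnegative multiple of $(\cos\omega,-\sin\omega)$ for some $\omega\in[\theta',\theta]$. Thus $b-b'\ge\|z-z'\|\sin\theta'\ge0$.

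If $\theta<2\theta'$, then $\theta-\theta'<\min\{\theta',\pi/4\}$, and (6) yields
$$\frac{\max\{\delta,b'\}}{\sqrt2}\le\theta'\|z-z'\|\le\frac\pi2\,(b-b').$$
Therefore $b+\delta\ge\frac65(b'+\delta)$. At every step of the sorted list, either the angle doubles or $b+\delta$ grows by the factor $6/5$, and neither quantity decreases. The list has length $O(\log(2+D/\delta))$. Negative angles are symmetric, and at most one angle is zero. □

### 6.3. Three criteria

The notions of cut, certificate size and outcome space method extend directly to three criteria, as does Lemma 1. The bound in Theorem 1(iii) does not.

**Proposition 8.** *Let $m\ge2$ and $\varepsilon=1/(10m^2)$. For three criteria, there is a function $\varphi$ satisfying* (S) *with $\kappa=1$ for which every outcome space method can be forced to solve $m=(10\varepsilon)^{-1/2}$ subproblems on an instance with $N(\varepsilon)\le1$.*

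*Proof.* Use orthonormal coordinates $(\xi,\zeta)\in\mathbb R^2\times\mathbb R$ with $\zeta=(y_1+y_2+y_3)/\sqrt3$. Let $Y_0$ be the unit disc in the plane $\zeta=0$, and let $Z_0=Y_0-\mathbb R^3_+$. Choose equally spaced points $\xi_1,\dots,\xi_m$ on the circle of radius $1+10\varepsilon$. Put
$$u_j=(\xi_j,-\varepsilon),\qquad\varphi=\zeta+\varepsilon-\tfrac14\min_j\|\xi-\xi_j\|.$$
This function is increasing and has $\kappa=1$ along $(1,1,1)$. We have $\varphi\le-3\varepsilon/2$ on $Z_0$ and $\varphi(u_j)=0$. The cut $\zeta\le0$ bounds $\varphi$ by $\varepsilon$, so $N(\varepsilon)\le1$ for each $Z_0[u_j]$.

Since $(1+m^{-2})\cos(\pi/m)<1$, the midpoint of any two distinct $u_j$ is interior to $Z_0$. Every cut of $Z_0$ is thus satisfied strictly by all but at most one of them. The argument now ends as in Proposition 5. □

## 7. Conclusion

For two concave criteria, splitting along a level chord ties each iteration to an unknown optimality certificate. The resulting number of subproblems is at most an absolute constant times $N(\varepsilon)+1$ in two cases: exact solution of (GP), and approximate solution of (GCMP). For approximate solution of (GP) under (S), the best possible factor is of order $\kappa$. These results count subproblems only. The cost of constructing the bounding functions and the effect of inexact solutions remain to be studied.
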